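# A Duality-Gap Barrier for Decomposition Methods in Distributionally-Robust Two-stage Stochastic Mixed-integer Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method of Luo and Mehrotra keeps the first-stage variables binary in its master problem, and it converges finitely even when the model has a Lagrangian duality gap. We ask how quickly it can cross that gap. One well-chosen optimality cut attains the dual decomposition bound. We show that on every instance with $n$ unconstrained binary first-stage variables, $K$ cuts exceed this bound by at most $w\sqrt{(n\ln K)/8}$, where $w$ bounds the variation in the marginal cost of a variable. This holds for all choices of trees, cuts and distributions. A gap proportional to $wn$ therefore forces exponentially many iterations, and we determine the best possible exponent. Similar bounds hold for linear and second-order-cone first-stage constraints with a feasibility margin, for cardinality budgets, and for multi-cut masters. Finally, every ambiguity set with more than one element admits an instance in which one cut suffices for each fixed distribution, while the robust problem needs at least $\binom{n}{n/2}$ cuts.

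## 1 Introduction

The subject of this paper is the distributionally robust two-stage program

$$
z^*=\min_{y\in Y}\; c^\top y+\max_{p\in\mathcal P}\sum_{\omega\in\Omega}p_\omega Q(y,\omega). \tag{1}
$$

The set $Y\subseteq\{0,1\}^n$ is nonempty, $\Omega$ consists of $N$ scenarios, and $\mathcal P$ is a nonempty compact convex set of distributions on $\Omega$. The recourse value $Q(y,\omega)$ is the optimum of a mixed-integer cone program and is finite on $Y$. We write $f_\omega(y)=c^\top y+Q(y,\omega)$.

An iteration of the method of Luo and Mehrotra [1] builds a branch-and-cut tree for each scenario and obtains an affine function from the conic dual at each leaf. A lift-and-project step reduces these functions to one inequality per scenario. The inequalities are then averaged under a worst-case distribution, and the average is added to a binary master problem.

We allow every inequality that a scheme of this kind could produce. A *scenario cut* for $\omega$ is any affine function $\ell_\omega$ with $\ell_\omega\le f_\omega$ on $Y$. An *aggregated cut* is a sum $\sum_\omega p_\omega\ell_\omega$ of scenario cuts with $p\in\mathcal P$. The best master value obtainable from $K$ aggregated cuts is

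$$
z_K=\sup_{\ell^1,\dots,\ell^K}\;\min_{y\in Y}\;\max_{k\le K}\ell^k(y). \tag{2}
$$

The method cannot stop at tolerance $\epsilon$ with $K$ cuts in its master unless $z_K\ge z^*-\epsilon$.

Let $\check f_\omega$ be the convex envelope of $f_\omega$. That is, for $x\in\operatorname{conv}Y$, the value $\check f_\omega(x)$ is the least expectation of $f_\omega$ over distributions on $Y$ with mean $x$. Define

$$
D(x)=\max_{p\in\mathcal P}\sum_\omega p_\omega\check f_\omega(x),
\qquad
z_D=\min_{x\in\operatorname{conv}Y}D(x). \tag{3}
$$

For a single distribution, $z_D$ is the dual decomposition bound, and we call $z^*-z_D$ the *duality gap*. A master over $\operatorname{conv}Y$ never exceeds $z_D$, whereas the binary master eventually reaches $z^*$. We ask how many cuts the passage from $z_D$ to $z^*$ takes on a given instance. We also ask when ambiguity increases this number, since the experiments in [1] suggested that it adds little difficulty.

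### 1.1 Literature Review

Many methods for binary first-stage variables use scenario cuts. They include the integer L-shaped method [2], the branch-and-cut decomposition of Sen and Sherali [3], parametric Gomory cuts [4], Lagrangian cuts [5], and the distributionally robust method of Bansal et al. [6]. Deng and Xie [7] show that their ReLU Lagrangian cuts reduce to ordinary Lagrangian cuts in the binary case.

The dual decomposition bound is due to Carøe and Schultz [8]. Chen and Luedtke [9] show that the continuous master with all Lagrangian cuts attains it. It can be exceeded by cuts for the expected recourse function itself [10] or by nonlinear coupling constraints [11]. These results do not quantify what a binary master gains from a limited number of scenario cuts.

Exponential lower bounds are known for specially constructed instances. Examples are given by Zhang and Sun [12] for dual dynamic programming, by Hijazi et al. [13] for outer approximation, and by Dadush and Tiwari [14] and Dey et al. [15] for general branching. In the positive direction, Dey, Molinaro and Xu [16] show that random two-stage packing programs have small gaps and quasi-polynomial branch-and-price trees. We know of no earlier lower bound, in terms of the duality gap, that applies to each instance and to all scenario cuts.

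Our proofs borrow coefficient tightening [17], randomized rounding [18], bit-by-bit rounding [19, 20], Marton's entropy argument for concentration [21], and random covering codes [22]. The value of randomization, used in Section 5, is studied by Delage and Saif [23].

The work closest to ours is [1], whose master problem we analyze, together with [9]. We contribute an instance-by-instance lower bound with a sharp exponent, its extension to constrained first stages, and a separation between stochastic and robust problems for every nontrivial ambiguity set. No bound on the coefficients of the cuts is assumed.

Section 2 treats $Y=\{0,1\}^n$, and Section 3 adds first-stage constraints. Section 4 gives an example attaining the exponent. Section 5 studies the effect of ambiguity, and Section 6 concludes.

## 2 A Lower Bound on the Number of Optimality Cuts

### 2.1 Structure of the argument

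Except in Proposition 2.2, this section takes $Y=\{0,1\}^n$. Let $\alpha_{\omega j}$ and $\beta_{\omega j}$ be the least and greatest values of $f_\omega(y+e_j)-f_\omega(y)$ over binary $y$ with $y_j=0$. Define

$$
I_j=\Big[\min_{p\in\mathcal P}\sum_\omega p_\omega\alpha_{\omega j},\;\max_{p\in\mathcal P}\sum_\omega p_\omega\beta_{\omega j}\Big],
$$

and let $w_j$ be the length of $I_j$. This length does not depend on $c$. The proof has three steps.

1. Tighten each cut until its $j$th coefficient lies in $I_j$ (Section 2.2).
2. Find a fractional point at which every cut is at most $z_D$ (Section 2.3).
3. Round this point so that each cut is unlikely to increase much (Section 2.4).

### 2.2 Scenario cuts

**Proposition 2.1.** *Every scenario cut for $\omega$ is dominated on $Y$ by a scenario cut whose $j$th coefficient lies in $[\alpha_{\omega j},\beta_{\omega j}]$ for all $j$. Hence every aggregated cut is dominated by one that has the same weights $p$ and has slope in $I_1\times\dots\times I_n$.*

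*Proof.* Let the cut $\ell$ have $j$th coefficient $\lambda_j>\beta_{\omega j}$, and add $(\lambda_j-\beta_{\omega j})(1-y_j)$ to it. Nothing changes where $y_j=1$. Where $y_j=0$, the new value is

$$
\ell(y+e_j)-\beta_{\omega j}\le f_\omega(y+e_j)-\beta_{\omega j}\le f_\omega(y).
$$

If $\lambda_j<\alpha_{\omega j}$, add $(\alpha_{\omega j}-\lambda_j)y_j$ and argue symmetrically. The other coefficients are unaffected, so the coordinates can be treated in turn. ∎

### 2.3 Aggregated cuts

**Proposition 2.2.** *For every $Y$, the supremum in (2) is attained and*

$$
z_K=\max\;\min_k\;\min_{x\in\operatorname{conv}Y_k}D(x),
$$

*where the maximum is over partitions of $Y$ into at most $K$ nonempty sets $Y_k$. In particular, $z_1=z_D$.*

*Proof.* Every scenario cut is at most $\check f_\omega$, so every aggregated cut is at most $D$. Given $K$ cuts, assign each $y\in Y$ to a cut that is largest at $y$. Each cut is at least the master value on its part, and hence on the convex hull of that part. This proves "$\le$".

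Conversely, $\check f_\omega$ is the maximum of finitely many scenario cuts $\ell_{\omega i}$. Consider the functions $\sum_{\omega,i}\pi_{\omega i}\ell_{\omega i}$ with $\pi\ge0$ and $(\sum_i\pi_{\omega i})_\omega\in\mathcal P$. They form a compact convex family of aggregated cuts with pointwise maximum $D$. By the minimax theorem, one of them is at least $\min_{\operatorname{conv}Y_k}D$ throughout $Y_k$. Choose one such cut for each part. ∎

All our lower bounds start from the following observation. Let $x$ minimize $D$, and suppose that cuts $\ell^1,\dots,\ell^K$ with weights $p^1,\dots,p^K$ give a master value of at least $z_D+\Delta$. Then

$$
\text{every }y\in Y\text{ has an index }k\text{ with }\quad
\ell^k(y)\ge\sum_\omega p^k_\omega\check f_\omega(x)+\Delta. \tag{4}
$$

### 2.4 The bound and its properties

To obtain the sharp exponent, we round with a coin whose mean may differ from the number being rounded.

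**Lemma 2.1.** *Let $x\in[0,1]$, and let $I$ be a compact interval of length $W$. There is a random variable $\xi\in\{0,1\}$ such that*

$$
\mathbb E\,e^{\lambda(\xi-x)}\le\cosh(W/4)\qquad\text{for all }\lambda\in I.
$$

*Proof.* Take $\xi=0$ if $I\subset[0,\infty)$, and $\xi=1$ if $I\subset(-\infty,0]$. Otherwise $I=[-a,b]$ with $a,b>0$. By convexity in $\lambda$, only the two endpoints need to be checked.

Put $q=\Pr(\xi=1)$. The expectation at $b$ minus the expectation at $-a$ is nonpositive for $q=0$ and nonnegative for $q=1$. Choose $q$ so that the two have a common value $V$. Then

$$
1+q(e^b-1)=Ve^{bx},\qquad 1-q(1-e^{-a})=Ve^{-ax}.
$$

Eliminating $q$ and writing $u=x-1/2$ gives

$$
V=\frac{\sinh(W/2)}{e^{bu}\sinh(a/2)+e^{-au}\sinh(b/2)}.
$$

The function $S(t)=\sinh(t)/t$ is increasing on $[0,\infty)$. It is also log-convex, being the moment generating function of the uniform distribution on $[-1,1]$. By the weighted arithmetic-geometric mean inequality and these two properties, the denominator satisfies

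$$
\begin{aligned}
\frac W2\Big[\frac aW e^{bu}S(a/2)+\frac bW e^{-au}S(b/2)\Big]
&\ge\frac W2\,S(a/2)^{a/W}S(b/2)^{b/W}\\
&\ge\frac W2\,S\Big(\frac{a^2+b^2}{2W}\Big)
\ge\frac W2\,S(W/4).
\end{aligned}
$$

The last expression equals $2\sinh(W/4)$, so $V\le\cosh(W/4)$. ∎

Let $H$ denote the binary entropy function, in bits.

**Theorem 2.1.** *Let $Y=\{0,1\}^n$. If $z_K\ge z_D+\Delta$, then*

$$
K\ge\sup_{s>0}\frac{e^{s\Delta}}{\prod_{j=1}^n\cosh(sw_j/4)}. \tag{5}
$$

*Consequently,*

$$
z_D\le z_K\le z_D+\sqrt{\tfrac18\Big(\sum_jw_j^2\Big)\ln K}. \tag{6}
$$

*If $w>0$, all $w_j\le w$, and $z_K\ge z_D+twn/4$ for some $t\in[0,1]$, then*

$$
K\ge2^{\,n\left(1-H((1-t)/2)\right)}. \tag{7}
$$

*Proof.* Take cuts attaining $z_K$ and tighten them by Proposition 2.1. Property (4) holds for the tightened cuts, and $\ell^k(x)\le\sum_\omega p^k_\omega\check f_\omega(x)$. Therefore, for $s>0$ and every binary $y$,

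$$
e^{s\Delta}\le\sum_{k=1}^K e^{s(\ell^k(y)-\ell^k(x))}.
$$

Draw the coordinates $y_j$ independently, using Lemma 2.1 for the number $x_j$ and the interval $sI_j$. Each summand then has expectation at most $\prod_j\cosh(sw_j/4)$, which proves (5).

For (6), use $\cosh u\le e^{u^2/2}$ and optimize over $s$. The left inequality in (6) follows from $z_1=z_D$. For (7), use

$$
\sup_{u>0}\,(tu-\ln\cosh u)=\big(1-H((1-t)/2)\big)\ln2. \qquad ∎
$$

**Remark 2.1.** Consider a family of instances with bounded $w_j$. One cut attains $z_D$, while $2^{o(n)}$ cuts attain only $z_D+o(n)$. Thus subexponentially many cuts can give accuracy $o(n)$ exactly when a single cut can.

**Remark 2.2.** A cut that is valid only under some fixings of first-stage variables becomes globally valid after subtracting a large multiple of the number of violated fixings. The theorem therefore also counts the cuts of single-tree implementations. By Proposition 2.2, it also bounds the number of convex sets needed to cover $Y$ so that $D\ge z_D+\Delta$ on each. In particular, it bounds the number of leaves of a dual decomposition tree that branches on first-stage variables.

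## 3 Generalization of the Bound to Constrained First-stage Problems

The first stage in [1] may contain linear and second-order-cone constraints, and a cut need only be valid where they hold. Proposition 2.1 then fails, because changing one variable can destroy feasibility. We avoid it by perturbing the distributions that define $\check f_\omega$.

Let $Y=\{y\in\{0,1\}^n:g_i(y)\le0,\ i=1,\dots,m\}$, where $m\ge1$ and

$$
g_i(y)=\|A_iy+b_i\|_2-h_i^\top y-h_{i0}.
$$

Linear constraints have $A_i=0$. Scale each constraint so that $\|A_ie_j\|_2+|h_{ij}|\le1$ for $j=1,\dots,n$.

**Assumption 1.**

(a) There are $x^0\in[0,1]^n$ and $\theta\in(0,1]$ with $g_i(x^0)\le-\theta n$ for all $i$.

(b) There is $L>0$ with $|f_\omega(y)-f_\omega(y')|\le L\|y-y'\|_1$ for all $\omega$ and all $y,y'\in Y$.

For example, a knapsack constraint with weights in $[0,1]$ and capacity $\theta n$ satisfies (a) with $x^0=0$. Some condition on $Y$ is necessary. If $Y=\{\mathbf 0,\mathbf 1\}$, the two scenario costs are $\pm(\mathbf 1^\top y-n/2)$, and $\mathcal P$ contains all distributions, then $z_D=0$ but $z_2=n/2$.

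The *independent rounding* of $x\in[0,1]^n$ is the random binary vector with independent coordinates and mean $x$. Put $\rho=2\sqrt{n\ln(2m)}$. Two lemmas prepare the theorem.

**Lemma 3.1.** *Let $x\in[0,1]^n$.*

*(a) If $g_i(x)\le-\rho$ for all $i$, the independent rounding of $x$ lies in $Y$ with probability at least $1/2$.*

*(b) If $g_i(x)\le-2\rho$ for all $i$, then $x\in\operatorname{conv}Y$.*

*Proof.* Define the seminorm $\|v\|_\circ=\max_i(\|A_iv\|_2+|h_i^\top v|)$. Then

$$
|g_i(x)-g_i(x')|\le\|x-x'\|_\circ\le\|x-x'\|_1.
$$

Let $V$ have independent centered coordinates, each confined to an interval of length one. Their variances are at most $1/4$, so $\mathbb E(\|A_iV\|_2+|h_i^\top V|)\le\sqrt n$. By (A1) in Appendix A and a union bound, with probability at least $1/2$,

$$
\|V\|_\circ\le\sqrt n+\sqrt{n\ln(2m)/2}\le\rho.
$$

Taking $V$ to be the rounding error proves (a).

The same estimate shows that for each index set $J$, some vector $v$ with entries $\pm1/2$ on $J$ and zero elsewhere has $\|v\|_\circ\le\rho$. Suppose the coordinates of $x$ are multiples of $2^{-k}$, with $k\ge1$, and let $J$ index the odd multiples. Then $x$ is the midpoint of the two points $x\pm2^{1-k}v$. Both lie in the cube, and their coordinates are multiples of $2^{1-k}$.

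Repeating this step writes $x$ as a convex combination of binary points $y$ with $\|y-x\|_\circ\le2\rho$. There are finitely many binary points, so this conclusion extends to every $x\in[0,1]^n$ by taking limits. Under the hypothesis of (b), all these points are feasible. ∎

**Lemma 3.2.** *Let Assumption 1 hold. Let $x\in\operatorname{conv}Y$ and $\Lambda\ge\ln(2m)$, and suppose that $\tau=\sqrt{\Lambda/n}$ is at most $\theta/10$. There is a random binary vector $\xi$ with $\Pr(\xi\in Y)\ge1/2$ and the following property. For every $E\subseteq Y$ with $\Pr(\xi\in E)\ge e^{-\Lambda}$, the point $x'=\mathbb E[\xi\mid\xi\in E]$ satisfies*

$$
\check f_\omega(x')\le\check f_\omega(x)+12L\tau n/\theta\qquad\text{for all }\omega.
$$

*Proof.* Put $\delta=8\tau/\theta$, so that $\delta+2\tau\le1$. For $y\in\operatorname{conv}Y$ define

$$
\bar y=(1-\delta-2\tau)y+\delta x^0+\tau\mathbf 1.
$$

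The coordinates of $\bar y$ lie in $[\tau,1-\tau]$, and $\|\bar y-y\|_1\le(\delta+\tau)n$. Since $Y$ is nonempty, $g_i(\mathbf 1/2)\le n/2$. Convexity now gives

$$
g_i(\bar y)\le-\delta\theta n+\tau n=-7\tau n. \tag{8}
$$

Let $\xi$ be the independent rounding of $\bar x$. Since $\rho\le2\tau n$, Lemma 3.1(a) gives $\Pr(\xi\in Y)\ge1/2$.

Fix $E$ and put $d=x'-\bar x$. By (A2),

$$
\sum_{j:\,d_j<0}\frac{d_j^2}{\bar x_j}+\sum_{j:\,d_j>0}\frac{d_j^2}{1-\bar x_j}\le2\Lambda. \tag{9}
$$

Define an affine map $T$ on $\operatorname{conv}Y$ by

$$
T(y)_j=
\begin{cases}
\bar y_j+d_j,&|d_j|\le\tau,\\
\bar y_j+d_j\,\bar y_j/\bar x_j,&d_j<-\tau,\\
\bar y_j+d_j(1-\bar y_j)/(1-\bar x_j),&d_j>\tau.
\end{cases}
$$

It takes values in the cube, and $T(x)=x'$. In the second and third cases, $|T(y)_j-\bar y_j|$ is at most $1/\tau$ times the $j$th term of (9). Hence, for every $y$,

$$
\|T(y)-\bar y\|_1\le\tau n+2\Lambda/\tau=3\tau n.
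$$

Together with (8), this gives $g_i(T(y))\le-4\tau n\le-2\rho$. By Lemma 3.1(b), $T(y)\in\operatorname{conv}Y$.

Now let $y\in Y$. The $\ell_1$ distance from a binary point is an affine function on the cube. Any distribution on $Y$ with mean $T(y)$ therefore has expected distance exactly $\|T(y)-y\|_1$ from $y$. By Assumption 1(b),

$$
\check f_\omega(T(y))\le f_\omega(y)+L(\delta+4\tau)n\le f_\omega(y)+12L\tau n/\theta.
$$

Average this inequality over a distribution of $y$ that attains $\check f_\omega(x)$. The claim follows because $T$ is affine and $\check f_\omega$ is convex. ∎

**Theorem 3.1.** *Under Assumption 1,*

$$
z_K\le z_D+\frac{12L}{\theta}\sqrt{n\ln(2Km)}.
$$

*Proof.* Take cuts satisfying (4) with $\Delta=z_K-z_D$. Put $\Lambda=\ln(2Km)$ and $\tau=\sqrt{\Lambda/n}$. Since $f_\omega(y)\le\check f_\omega(x)+Ln$ on $Y$, property (4) gives $\Delta\le Ln$. This settles the case $\tau>\theta/10$.

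Otherwise apply Lemma 3.2. Let $E_k$ be the set of $y\in Y$ at which index $k$ satisfies the inequality in (4). These sets cover $Y$, so some $E_k$ has probability at least $1/(2K)\ge e^{-\Lambda}$. At its conditional mean $x'$,

$$
\sum_\omega p^k_\omega\check f_\omega(x)+\Delta
\le\ell^k(x')
\le\sum_\omega p^k_\omega\check f_\omega(x')
\le\sum_\omega p^k_\omega\check f_\omega(x)+12L\tau n/\theta. \qquad ∎
$$

The barrier persists if the master keeps a separate model for each scenario, even with some auxiliary variables. Let $\hat f_\omega(y)$ be the least value of $\eta$ subject to $K$ linear inequalities in $y$, $\eta$ and $r$ further continuous variables. Suppose that $-\infty<\hat f_\omega\le f_\omega$ on $Y$. The case $r=0$ is a multi-cut master after $K$ rounds.

**Corollary 3.1.** *The value $\min_{y\in Y}\max_{p\in\mathcal P}\sum_\omega p_\omega\hat f_\omega(y)$ obeys the upper bounds of Theorems 2.1 and 3.1, with $NK^{r+1}$ in place of $K$. For Theorem 2.1, take $I_j=[\min_\omega\alpha_{\omega j},\max_\omega\beta_{\omega j}]$.*

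*Proof.* The dual of the program defining $\hat f_\omega$ has $K$ nonnegative variables and $r+1$ equations, none depending on $y$. Each vertex is determined by its support, which is nonempty and has size at most $r+1$. Thus $\hat f_\omega$ is the maximum of at most $K^{r+1}$ scenario cuts on $Y$.

If the master value is $z_D+\Delta$, then at each $y\in Y$ some scenario has $\hat f_\omega(y)\ge\check f_\omega(x)+\Delta$. This is (4) with point masses as weights. Both proofs apply to these weights, given the stated intervals. ∎

The facility location experiments in [1] use a cardinality budget. For that constraint, the budget takes the place of $n$.

**Proposition 3.1.** *Let $Y=\{y\in\{0,1\}^n:\mathbf 1^\top y\le B\}$ for an integer $B\ge1$, and let Assumption 1(b) hold. Then $z_K\le z_D+8L\sqrt{B\ln K}$.*

*Proof.* By the minimax theorem, each scenario cut is dominated by a convex combination of the full-dimensional affine pieces of $\check f_\omega$. Such a piece, with slope $\lambda$, equals $f_\omega$ at $n+1$ affinely independent points of $Y$. Call these points tight, and fix $j$.

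Some tight point has $y_j=1$. Removing item $j$ shows that $\lambda_j\ge-L$. There are also tight points $y$ and $y'$ with $y_j=0$ and $\mathbf 1^\top y'<B$. If $\mathbf 1^\top y<B$, adding item $j$ gives $\lambda_j\le L$. Otherwise choose $i$ with $y_i=1$ and $y'_i=0$. Adding $i$ to $y'$ gives $\lambda_i\le L$, and exchanging $i$ for $j$ in $y$ gives $\lambda_j-\lambda_i\le2L$. We may therefore assume that all aggregated slopes $\lambda^k$ lie in $[-L,3L]^n$.

Put $\Delta=z_K-z_D$. The $\ell_1$ diameter of $Y$ is at most $2B$, so (4) gives $\Delta\le2LB$. It remains to treat $0<\ln K\le B$.

Round $x$ to $\xi\in Y$ using (A3), and put $s=\sqrt{(\ln K)/B}/(4L)$. The entries of $s(\lambda^k+L\mathbf 1)$ lie in $[0,4Ls]\subseteq[0,1]$. Using (4), $\mathbb E\xi=x$, Jensen's inequality and (A3), we obtain

$$
s\Delta\le\mathbb E\max_k s(\lambda^k+L\mathbf 1)^\top(\xi-x)\le\ln K+B(4Ls)^2=2\ln K. \qquad ∎
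$$

## 4 An Illustrative Example

We show that the exponent in (7) is attained with one binary recourse variable per scenario. Let $n$ be a power of two, and let $a_1,\dots,a_n\in\{-1,1\}^n$ be the rows of a Hadamard matrix. Take $Y=\{0,1\}^n$, $c=0$, one scenario per row, and any ambiguity set containing the uniform distribution. With $\sigma=2y-\mathbf 1$, define

$$
\begin{aligned}
Q(y,\omega)=\min\;&x_2\\
\text{s.t. }&x_2\ge n-a_\omega^\top\sigma-3nx_1,\\
&x_2\ge n+a_\omega^\top\sigma-3n(1-x_1),\\
&x_1\in\{0,1\},\quad-1\le x_2\le2n+1.
\end{aligned}
$$

Both values of $x_1$ admit strictly feasible choices of $x_2$, as [1] requires. The two leaves give the functions $n\mp a_\omega^\top\sigma$, and $Q(y,\omega)=n-|a_\omega^\top\sigma|$.

**Theorem 4.1.** *For this instance, $z_D=0$, $z^*\ge n-\sqrt n$, and $w_j\le4$. For fixed $t\in(0,1)$, the least $K$ with $z_K\ge tn$ is*

$$
2^{\,n\left(1-H((1-t)/2)\right)+o(n)}.
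$$

*Closing the whole gap takes at least $2^{n-O(\sqrt n\log n)}$ cuts.*

*Proof.* The recourse is nonnegative and vanishes at $\sigma=\pm a_\omega$. Hence $D(\mathbf 1/2)=0$ and $z_D=0$. Orthogonality gives $\sum_\omega(a_\omega^\top\sigma)^2=n^2$, so the uniform average of $|a_\omega^\top\sigma|$ is at most $\sqrt n$. Changing one variable changes $Q$ by at most $2$. This proves the first sentence, and both lower bounds follow from (7).

For a binary point $\hat y$, the function $Q(\hat y,\omega)-2\|y-\hat y\|_1$ is affine on the cube. It lies below both leaf functions and is tight at $\hat y$, so it is optimal for the cut-generating linear program of [1] at $\hat y$. Aggregating under a worst-case distribution at $\hat y$ gives a cut that is at least $z^*-2\|y-\hat y\|_1$.

It suffices to place every binary point within distance $R=\lfloor((1-t)n-\sqrt n)/2\rfloor$ of some $\hat y$. Choose $\lceil n2^n/\binom nR\rceil$ points independently and uniformly. A given point is left uncovered with probability at most $e^{-n}$, and $2^ne^{-n}<1$. Hence a cover of this size exists, and Stirling's formula gives the upper bound. ∎

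In this example the loss occurs in the projection step. Suppose the master retains the lifted formulation [24] of the union of the two leaf epigraphs. This adds $O(n)$ continuous variables and inequalities per scenario. It is exact at every binary point, because binary points are vertices of the cube, so one round of scenario solves suffices. Corollary 3.1 shows that polynomial-size scenario models need $\Omega(n/\log n)$ auxiliary variables to close any fixed fraction of the gap. The lifted formulation is thus within a logarithmic factor of the fewest possible.

## 5 The Cost of Distributional Robustness

Let $z(p)$ and $z_K(p)$ denote the values (1) and (2) for the ambiguity set $\{p\}$. Put $z_R=\max_{p\in\mathcal P}z(p)$, with maximizer $\bar p$. By the minimax theorem, $z_R$ is the optimal value when the first-stage decision may be randomized, and $z_D\le z_R\le z^*$. The difference $z^*-z_R$ is the value of randomization.

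**Proposition 5.1.**

*(a) For every instance,*

$$
z^*-z_K\le(z^*-z_R)+\big(z(\bar p)-z_K(\bar p)\big).
$$

*(b) Let $Y=\{0,1\}^n$, and allow each cut to be any affine minorant of $\sum_\omega p_\omega f_\omega$ for some $p\in\mathcal P$. Then the master value obeys the upper bounds of Theorem 2.1 with $z_R$ in place of $z_D$.*

*Proof.* Part (a) follows from $z_K\ge z_K(\bar p)$.

For (b), the tightening in Proposition 2.1 applies to the function $\sum_\omega p_\omega f_\omega$ and puts the $j$th coefficient in $I_j$. Let $x$ be the mean of an optimal randomized decision. Every allowed cut is at most $z_R$ at $x$. The proof of Theorem 2.1 now applies at this point. ∎

When randomization has no value, the robust problem therefore needs no more cuts than one of its stochastic programs. When that value is proportional to $wn$, it needs exponentially many, even if all scenarios are convexified together under each chosen distribution. The second case can occur with arbitrarily little ambiguity.

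**Theorem 5.1.** *Let $\mathcal P$ contain more than one distribution, and let $n$ be even. There is an instance with $Y=\{0,1\}^n$ and one binary recourse variable per scenario that has the following properties.*

*(a) For every fixed distribution $p$, one aggregated cut gives the master the value $z(p)$. The same scenario cuts serve for all $p$, and they are optimal for the cut-generating linear program of [1] at $y=\mathbf 1$.*

*(b) For the robust problem, closing a fraction $t$ of the duality gap takes at least $e^{t^2n/8}$ aggregated cuts. Closing all of it takes at least $\binom n{n/2}$.*

*Proof.* Some coordinate of $p$ is nonconstant on $\mathcal P$. Rescaling it and using $\sum_\omega p_\omega=1$, we obtain a vector $v$ such that $p^\top v$ ranges over exactly $[-1,1]$ on $\mathcal P$. Put $u=\mathbf 1^\top y-n/2$, $c=0$, and

$$
Q(y,\omega)=v_\omega u-|u|=\min\{(v_\omega-1)u,\;(v_\omega+1)u\}.
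$$

This minimum is modeled with one binary variable as in Section 4.

The function $v_\omega u-n/2$ lies below both leaf functions on the cube and is tight at $\mathbf 0$ and $\mathbf 1$. For any $p$, its average is minimized at one of these two points. This proves (a), and shows that $z(p)=-(1+|p^\top v|)n/2$. Choosing $p\in\mathcal P$ with $p^\top v=0$ gives $z_D=z_R=-n/2$.

The robust objective is $|u|-|u|=0$, so $z^*=0$. Each $I_j$ is contained in $[-2,2]$. Applying (6) with a gain of $tn/2$ gives $K\ge e^{t^2n/8}$.

Finally, if the master value is zero, each of the $\binom n{n/2}$ points with $u=0$ must have a cut that is nonnegative there. Suppose one cut $\ell$ serves two distinct such points $y$ and $y'$. Their coordinatewise maximum and minimum have $u=k$ and $u=-k$ for some $k\ge1$. Since $\ell\le(p^\top v)u-|u|$ for some $p$,

$$
0\le\ell(y)+\ell(y')=\ell(y\vee y')+\ell(y\wedge y')\le-2k.
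$$

This is a contradiction. ∎

The exponential bound does not depend on the ties in this example. Adding a first-stage cost $c$ leaves the $w_j$ unchanged and changes the gap by at most $\|c\|_1$. Every $c$ with $\|c\|_1\le n/4$ therefore still requires $2^{\Omega(n)}$ cuts.

## 6 Concluding Remarks

For the first-stage sets considered here, a binary master with subexponentially many scenario cuts stays close to the dual decomposition bound. Larger trees, better cut selection and disaggregation cannot remove this barrier. When the duality gap is large, the form of the master has to change, for example by retaining the lifted formulation that [1] projects away. Cuts for the expected recourse can avoid the barrier in a stochastic program, but in a robust program they meet it again at $z_R$.

The results count cuts and do not measure running time. They are informative when the gap exceeds the scale $w\sqrt n$, or its analogue in Section 3, and they are too weak to explain the particular runs in [1], where $B\le10$. We do not know whether the factor $1/\theta$ in Theorem 3.1 is necessary. First-stage sets without a feasibility margin, such as those defined by flow equations, are not covered.

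## Appendix A. Probability Inequalities

**(A1) Bounded differences [25].** Let $F$ be a function of $n$ independent variables, and suppose that changing one variable changes $F$ by at most one. Then $\Pr(F\ge\mathbb EF+u)\le e^{-2u^2/n}$ for $u\ge0$.

**(A2) Conditional means.** Let $\xi$ be the independent rounding of $\bar x\in(0,1)^n$, and let $\bar x+d$ be its mean conditional on an event of probability $\pi>0$. Then

$$
\sum_{j:\,d_j<0}\frac{d_j^2}{\bar x_j}+\sum_{j:\,d_j>0}\frac{d_j^2}{1-\bar x_j}\le2\ln(1/\pi).
$$

To see this, note that the conditional law has relative entropy $\ln(1/\pi)$ with respect to the product law. By subadditivity of entropy, this is at least the sum of the relative entropies of the coordinates. As a function of the conditional mean $a$, the $j$th of these vanishes together with its derivative at $a=\bar x_j$. Its second derivative is $1/(a(1-a))$, which is at least $1/\bar x_j$ for $a\le\bar x_j$ and at least $1/(1-\bar x_j)$ for $a\ge\bar x_j$.

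**(A3) Dependent rounding [26].** Let $x\in[0,1]^n$ satisfy $\mathbf 1^\top x\le B$ for an integer $B$. There is a random binary vector $\xi$ with $\mathbf 1^\top\xi\le B$, $\mathbb E\xi=x$, and $\mathbb E\prod_{j\in J}\xi_j\le\prod_{j\in J}x_j$ for every $J$. A nonintegral sum is handled by adding a dummy coordinate.

For $t\in[0,1]^n$, expanding $\prod_j(1+(e^{t_j}-1)\xi_j)$ then gives

$$
\mathbb E\,e^{t^\top(\xi-x)}\le\exp\Big(\sum_jx_j(e^{t_j}-1-t_j)\Big)\le e^{B\|t\|_\infty^2}.
$$
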